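\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{fact}[lem]{Fact}
\newtheorem{claim}[lem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em #1:}}

\begin{document}
\title{Private Empirical Risk Minimization Beyond the Exponential Mechanism:\\ The Effect of $\ell_1$ Geometry Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
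\maketitle

\begin{abstract}
The exponential mechanism privately minimizes a bounded loss over $N$ candidates with excess risk $O(\log N/(\eps n))$, where $n$ is the number of records. For arbitrary losses this is optimal even under $(\eps,\delta)$-differential privacy. We show that it can be improved polynomially whenever the loss of a candidate can be estimated from a few random samples of that candidate. This covers linear losses on \emph{every} finite subset of the $\ell_1$ ball, hence every family of paths, matchings or cliques with $\ell_\infty$-private weights, and every smooth loss on the $\ell_1$ ball, convex or not.

Our algorithm regularizes the output distribution by mutual information at a geometric sequence of sample sizes. For any fixed $\eta>0$, its risk is $\widetilde O((\log N)^{1/2+\eta}/n)$, with $\eps$ polylogarithmic in the dimension, $1/\delta$ and $\log N$. The exponent $1/2$ is optimal at this privacy level. For every $\eps\le1$ and polynomially small $\delta$, the same algorithm has risk $\widetilde O((\log N)^{1-c}/(\eps n))$ for a small constant $c>0$. For global minimization of smooth non-convex losses on the $\ell_1$ ball, the two bounds give rates $n^{-2/3+\eta}$ and $n^{-1/2-c}$, against $n^{-1/2}$ for the exponential mechanism.
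\end{abstract}

\section{Introduction}

Most general-purpose algorithms for private Empirical Risk Minimization (ERM) rest on one of two primitives. Gaussian noise pays for the \emph{square root} of the complexity of the model class, but it needs Euclidean structure. The exponential mechanism~\cite{MT} needs no structure, but it pays for the whole complexity $\log N$ of a class of $N$ models.

Talwar, Thakurta and Zhang~\cite{TTZ} asked how the geometry of the constraint set affects the cost of privacy, and their results show this divide. Their bounds for Euclidean losses involve the Gaussian width, which is $O(\sqrt{\log N})$ for a polytope with $N$ vertices in the unit ball. In $\ell_1$ geometry, their private Frank-Wolfe algorithm selects vertices with the exponential mechanism, at a cost of $\log N$ per step. Their rate of $n^{-2/3}$ also relies on convexity of the loss.

A simple example shows what is missing. Each person assigns a weight in $[-1,1]$ to each of $p$ items. We want a set of nearly minimum total weight from a given family of $s$-element sets. The exponential mechanism has error about $s^2\log p$. Releasing all the weights with Gaussian noise has error about $s\sqrt p$, which is worse when $p\gg s^2$. For some special families, such as spanning trees, the optimal error is about $s^{3/2}$~\cite{PRWZ}. To our knowledge, no exponent below $2$ was known for general families. We give an algorithm that beats the exponential mechanism for every family.

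\mypar{Problem definition} We are given a data set $D=(d_1,\dots,d_n)\in\D^n$, a finite set $S$ of candidates, and a loss $\LL:S\times\D\to\mathbb R$. Let $\LL(\theta;D)=\frac1n\sum_i\LL(\theta;d_i)$. The risk of an algorithm $\A$ with output in $S$ is
\[
R(\A)=\sup_D\Big(\E\,\LL(\A(D);D)-\min_{\theta\in S}\LL(\theta;D)\Big).
\]
We use the same definition for infinite constraint sets. Our only structural assumption is the following.

\begin{defn}\label{def:samp}
The loss $\LL$ is \emph{$M$-samplable} if there are distributions $K_\theta$ on $[M]$, one for each $\theta\in S$, with the following property. For every $d\in\D$ and $k\ge1$ there is a symmetric function $\phi_k(\cdot;d):[M]^k\to\mathbb R$ such that
\begin{enumerate}
\item changing one argument changes $\phi_k$ by at most $1/k$, and
\item $|\E_{W\sim K_\theta^k}\phi_k(W;d)-\LL(\theta;d)|\le1/\sqrt k$ for all $\theta\in S$.
\end{enumerate}
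\end{defn}

In the example, $K_\theta$ draws a random item of the set $\theta$, and $\phi_k$ is half the average weight of the sample. Throughout, $M\ge3$ and $N\ge\max\{|S|,M\}$. The case of interest is $\log M\ll\log N$.

Our first result reaches the square-root exponent, at a polylogarithmic value of $\eps$.

\begin{thm}\label{thm:A}
There is an absolute constant $C$ such that the following holds. Let $\LL$ be $M$-samplable, let $\eta\in(0,1/2]$ and $\delta\in(0,1)$, and put $\eps=\big(C\log\frac{M\log N}{\delta}\big)^{2/\eta}$. There is an $(\eps,\delta)$-differentially private algorithm with
\[
R(\A)\le\frac{48\,(\log N)^{1/2+\eta}(\log M)^{1/2-\eta}}{n}.
\]
\end{thm}

This $\eps$ depends on $N$ only through $\log\log N$. At the same $\eps$, the bound for the exponential mechanism is still nearly linear in $\log N$. Our second result holds for arbitrarily small $\eps$.

\begin{thm}\label{thm:B}
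Let $\LL$ be $M$-samplable, let $\eps\in(0,1]$, $\delta\in(0,1)$ and $q\ge2$, and put $\gamma=\log(3/2)/\log\lceil1000q\rceil$. There is an $(\eps,\delta)$-differentially private algorithm with
\[
R(\A)=O\!\left(\frac{\sqrt q\;\delta^{-1/q}\,(\log N)^{1-\gamma}(\log M)^{\gamma}}{\eps n}\right).
\]
\end{thm}

Here $\gamma$ decays only as $1/\log q$. So if $1/\delta$ is polynomial in $\log N$, a large constant $q$ gives the dependence $(\log N)^{1-c}$. For arbitrary $\delta$, the choice $q=2+\log(1/\delta)$ removes the factor $\delta^{-1/q}$ and gives $\gamma$ of order $1/\log\log(1/\delta)$.

The exponent in Theorem~\ref{thm:A} cannot be improved.

\begin{thm}[Informal version]
For every $\eps\ge1$ and $\delta\le1/(24n)$, there are $M$-samplable losses with $M=O(\log N)$ for which every $(\eps,\delta)$-differentially private algorithm has risk $\Omega(\min\{1,\sqrt{\log N}/(\sqrt\eps\,n)\})$.
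\end{thm}

Table~\ref{tab} lists some consequences. The last row shows that, at polylogarithmic $\eps$, one can approach the Frank-Wolfe rate of~\cite{TTZ} with no convexity at all.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c||c|c|}
\hline
&Exponential&\multicolumn{2}{c|}{This work}\\
Problem&mechanism&$\eps=1$&$\eps=\mathrm{polylog}$\\
\hline\hline
Linear loss, $N$ points of the $\ell_1$ ball&$\log N/n$&$(\log N)^{1-c}/n$&$(\log N)^{1/2+\eta}/n$\\
\hline
Lightest set in a family of $s$-sets&$s^2$&$s^{2-c}$&$s^{3/2+\eta}$\\
\hline
Smooth non-convex loss, $\ell_1$ ball&$n^{-1/2}$&$n^{-1/2-c}$&$n^{-2/3+\eta}$\\
\hline
\end{tabular}
\caption{Error bounds for polynomially small $\delta$, up to factors polylogarithmic in $p$, $n$ and $\log N$. The second row measures total weight. The constant $\eta>0$ is arbitrary, and $c>0$ is a small constant.}
\label{tab}
\end{table}

Our results fall short of a full answer in two ways. We do not obtain the exponent $1/2$ at constant $\eps$, and the gain that we prove there is numerically small. Also, our algorithm solves a convex program over all distributions on $S$, so it is not efficient when $S$ is exponentially large.

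\subsection{Related work}

\mypar{Private selection} For general losses, risk $\Omega(\log N/n)$ is necessary under approximate privacy with constant $\eps$~\cite{BU,SU}. This agrees with our bounds, since every $[0,1]$-valued loss is $N$-samplable. Under pure privacy, the packing argument of~\cite{HT} gives the same lower bound already for linear losses on the hypercube, so $\delta>0$ is essential. Earlier improvements use a gap between the best candidates and the rest~\cite{CHS}, or the structure of a particular family~\cite{PRWZ}. For binary classification, Moran and Yan~\cite{MY} recently obtained a sample complexity nearly linear in the Littlestone dimension. Our losses are real-valued, and some dependence on $N$ is unavoidable for them.

\mypar{Convex ERM} Square-root dependence on the dimension is known for convex Lipschitz losses in Euclidean space~\cite{BST} and in other norms~\cite{AFKT,BGN,GLLST}. The regularized exponential mechanism of~\cite{GLL,GLLST} is closest in spirit to our algorithm. It regularizes the \emph{parameter}, and its privacy comes from log-concavity in the ambient dimension. We regularize the \emph{output distribution}, which lives on an arbitrary finite set.

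\mypar{Non-convex ERM} Ganesh et al.~\cite{GLOT} reduce selection to non-convex Lipschitz optimization, so some further assumption is needed to beat the exponential mechanism. We show that smoothness in $\ell_1$ is enough.

\mypar{Techniques} Definition~\ref{def:samp} abstracts Maurey's sampling argument. It is a form of one-way communication, which Feldman and Xiao~\cite{FX} connected to pure private learning. Our optimality condition is the classical one for a capacity-achieving input distribution. Lemma~\ref{lem:U} combines a level-one inequality, as in the analysis of Boolean functions, with Marton's transportation method (see~\cite{BLM}). The lower bound is the standard fingerprinting argument~\cite{BUV,DSSUV}, with the dependence on large $\eps$ made explicit.

\section{Background}

\subsection{Differential Privacy}

\begin{defn}[\cite{DMNS,DKMMN}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private if $\Pr[\A(D')\in E]\le e^\eps\Pr[\A(D)\in E]+\delta$ for every event $E$ and all $D,D'$ that differ in one record.
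\end{defn}

\subsection{Moments, Concentration and U-statistics}

Logarithms are natural. A function has \emph{differences at most $\Delta$} if changing one argument changes its value by at most $\Delta$. For a random variable $X$ we write $\|X\|_q=(\E|X|^q)^{1/q}$.

\begin{fact}[\cite{Rio}]\label{f:rio}
If $q\ge2$ and $X_1,\dots,X_r$ are martingale differences, then $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$.
\end{fact}

\begin{fact}[See \cite{BLM}]\label{f:conc}
\begin{enumerate}
\item (McDiarmid.) If $b$ is a function of $k$ independent variables with differences at most $\Delta$, then $\E e^{\lambda(b-\E b)}\le e^{\lambda^2k\Delta^2/8}$.
\item (Bernstein.) Let $|v|\le\Delta$, and let $v$ have mean zero and variance $\sigma^2$ under a distribution $K$. A sum of $l$ independent copies exceeds $\sigma\sqrt{2lx}+\Delta x$ in absolute value with probability at most $2e^{-x}$. Also, $|\E_Qv|\le\sigma\sqrt{2\KL(Q\|K)}+\Delta\KL(Q\|K)$ for every distribution $Q$.
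\end{enumerate}
\end{fact}

Let $\xi$ be a function of $k$ samples. Its \emph{U-statistic} $U\xi$ on a larger sample is the average of $\xi$ over all $k$-tuples of distinct positions. The next lemma bounds the deviations of $U\xi$ by the \emph{first} moment of $\xi$. A bound in terms of the variance would not give us the exponent $1/2$. The proof is in Appendix~\ref{app}.

\begin{lem}\label{lem:U}
Let $\xi:[M]^k\to\mathbb R$ be symmetric with differences at most $\Delta$. Let $U\xi$ be its U-statistic on $rk$ i.i.d.\ samples, where $r\ge2$ is an integer. If $\kappa\ge\log(2rk)$ and $\kappa\le s\le r/(2000\kappa)$, then
\[
\Pr\Big[\,|U\xi-\E\xi|>44\,(\E|\xi|+\Delta)\sqrt{\kappa s/r}\,\Big]\le2e^{-s}.
\]
\end{lem}

\section{Private Selection by Information Regularization}

The exponential mechanism outputs the distribution that minimizes expected loss minus a multiple of entropy. Its privacy analysis needs that multiple to be as large as the influence of one record. However, candidates that look alike on $k$ samples typically differ by only about $1/\sqrt k$ on any one record. This suggests using a large multiple only for the information in a few samples, and smaller multiples for larger samples.

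\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{$\A_{\sf Info}$: Information-Regularized Selection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data set $D$, an $M$-samplable loss $\LL$, parameters $a,\tau>0$, and an integer $m\ge2(1+a)$.
\STATE Let $J\ge1$ be the least integer with $m^J\ge\log N/\log M$. Set $k_j=m^j$.
\STATE Set $\tau_j=\tau(1+a)^{-j}$. Set $t_j=\tau_j-\tau_{j+1}=a\tau_{j+1}$ for $0\le j<J$, and $t_J=\tau_J$.
\STATE Replace each $K_\theta$ by $(1-m^{-J})K_\theta+m^{-J}\,\mathrm{Uniform}([M])$.
\STATE Given $\theta$, let $W_j\sim K_\theta^{k_j}$ for $j<J$, and let $W_J=\theta$. Let $I_j(\pi)$ be the mutual information between $\theta\sim\pi$ and $W_j$.
\STATE Let $\pi_D$ minimize $\;n\,\E_{\theta\sim\pi}\LL(\theta;D)-\sum_{j=0}^Jt_jI_j(\pi)\;$ over distributions $\pi$ on $S$.
\STATE Output $\theta^{priv}\sim\pi_D$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Utility guarantee]\label{thm:util}
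Let $\gamma=\log(1+a)/\log m$. Then $R(\A_{\sf Info})\le3\tau(\log N)^{1-\gamma}(\log M)^\gamma/n$.
\end{thm}

\begin{proof}
Compare $\pi_D$ with the point mass at a minimizer, for which every $I_j$ vanishes. This bounds $n$ times the excess risk by $\sum_jt_jI_j(\pi_D)$. We have $I_j\le k_j\log M$ for $j<J$, $I_J\le\log N$, and $t_j\le\tau m^{-\gamma j}$. Let $\rho=\log N/\log M$, so that $m^{J-1}\le\rho\le m^J$. Since $m^{1-\gamma}\ge2$, the terms with $j<J$ sum to at most $2\tau\rho^{1-\gamma}\log M$. The last term is at most $\tau\rho^{1-\gamma}\log M$.
\end{proof}

\subsection{The Optimality Condition}

For a function $g$ of $W_j$, write $Tg(\theta)=\E[g(W_j)\mid\theta]$. For $j\le i<J$, let $U_ig$ be the U-statistic of $g$ on $W_i$. Then $TU_ig=Tg$.

Let $\nu_j$ be the law of $W_j$ when $\theta\sim\pi$, so that $\nu_J=\pi$. The function $I_j(\pi)$ is the entropy of $\nu_j$ minus a linear function of $\pi$. For $j<J$ it is concave, and by Line~3 it is smooth on the whole simplex. The last term $I_J$ is the entropy of $\pi$. Hence $\pi_D$ is unique and has full support, and
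\begin{equation}\label{eq:stat}
n\LL(\theta;D)+\sum_{j=0}^Jt_j\big(T\log\nu_j(\theta)+h_j(\theta)\big)\quad\text{does not depend on }\theta.
\end{equation}
Here $h_j(\theta)$ is the entropy of $W_j$ given $\theta$, which does not depend on the data.

For the rest of the analysis, fix $D$ and $D'$ that differ by replacing $d$ with $d'$. Write $\pi,\nu_j$ and $\pi',\nu'_j$ for the corresponding distributions, and define
\[
y=\LL(\cdot;d)-\LL(\cdot;d'),\qquad\varphi_j=\phi_{k_j}(\cdot;d)-\phi_{k_j}(\cdot;d'),\qquad\Lambda_j=\log(\nu'_j/\nu_j).
\]
The privacy loss is $\Lambda_J$. Subtracting the two instances of \eqref{eq:stat} gives, for some constant $c$,
\begin{equation}\label{eq:kkt}
\sum_{j=0}^Jt_j\,T\Lambda_j=y-c.
\end{equation}
Line~3 changes the mean of $\phi_k$ by at most $m^{-J}$, and it gives every symbol probability at least $1/(Mm^J)$. So for $j<J$,
\begin{equation}\label{eq:basic}
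|T\varphi_j-y|\le\frac4{\sqrt{k_j}},\quad\text{and $\varphi_j$, $\Lambda_j$ have differences at most }\frac2{k_j},\ 2\log(Mm^J)\text{ respectively.}
\end{equation}

\begin{remark}
The \emph{average} privacy loss is easy to bound. Suppose that $y=T\varphi_0$ exactly, and that we regularize only by $t_0I_0+t_JI_J$. Pair \eqref{eq:kkt} with $\pi'-\pi$, and let $x$ be the symmetrized KL divergence between $\nu_0$ and $\nu_0'$. Pinsker's inequality gives $t_0x+t_J\KL(\pi'\|\pi)\le\sqrt x$. Hence $\KL(\pi'\|\pi)\le1/(4t_0t_J)$, which is bounded at risk $O(\sqrt{\log M\log N}/n)$. This does not give a useful $\delta$, because it allows a large loss with probability about $1/n$. The intermediate levels are there to control the tail.
\end{remark}

\section{Privacy Analysis}

\subsection{The Square-Root Exponent}\label{sec:large}

Given $\eps\ge1$ and $\delta\in(0,1)$, set $m=\lceil(1500\eps)^2\rceil$ and $\tau=16$. This determines $J$. Then set
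\[
\Delta=4\log(Mm^J)+2,\quad\kappa=\log(4m^J\Delta),\quad B=(J+1)\kappa+\Delta+5+\log\tfrac1\delta,\quad H=3JB,\quad a=\frac\eps H.
\]

\begin{thm}[Privacy guarantee]\label{thm:priv1}
If $a\ge1$, then $\A_{\sf Info}$ with these parameters is $(\eps,\delta)$-differentially private.
\end{thm}

The idea is to predict $\Lambda_j$ from the coarser levels. The prediction error is a function of $k_j$ samples, so level $j+1$ can estimate its mean accurately. As a result the errors add up across levels instead of multiplying.

\begin{proof}
We use throughout that $\kappa\ge\max\{2,J\}$, that $\eps\ge H\ge B\ge\max\{J\kappa,\Delta\}$, and that $\tau_j\sqrt{k_j}\ge16$. The last inequality holds because $\sqrt m\ge1+a$.

\mypar{Step 1 (Two exponential moments)} Define
\[
\psi_j=\frac1{\tau_j}\sum_{i\ge j}t_iT\Lambda_i=\frac1{\tau_j}\Big(y-c-\sum_{i<j}t_iT\Lambda_i\Big).
\]
The weights $t_i/\tau_j$ with $i\ge j$ sum to one, and $\E_{\nu_i}e^{\Lambda_i}=\E_{\nu'_i}e^{-\Lambda_i}=1$. By Jensen's inequality,
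\begin{equation}\label{eq:exp}
\E_\pi e^{\psi_j}\le1\qquad\text{and}\qquad\E_{\pi'}e^{-\psi_j}\le1.
\end{equation}
The case $j=0$ shows that $\min y\le c\le\max y$.

\mypar{Step 2 (The predictions)} For $0\le j<J$, define symmetric functions of $W_j$ recursively by
\[
b_j=\frac{U_j\varphi_0-c}{\tau_0}+\sum_{i=1}^j\frac{U_j\varphi_i-U_j\varphi_{i-1}}{\tau_i},\qquad
V_j=a\sum_{i<j}U_j\xi_i,\qquad g_j=b_j+V_j,\qquad\xi_j=g_j-\Lambda_j.
\]
Then $Tg_{j+1}=(1+a)Tg_j-aT\Lambda_j+(T\varphi_{j+1}-T\varphi_j)/\tau_{j+1}$. By induction, $\tau_jTg_j=T\varphi_j-c-\sum_{i<j}t_iT\Lambda_i$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:close}
|Tg_j-\psi_j|\le\tfrac14 .
\end{equation}
It also gives a formula for the privacy loss:
\begin{equation}\label{eq:loss}
\Lambda_J=\psi_J=Tb_{J-1}+a\sum_{i<J}T\xi_i+\frac{y-T\varphi_{J-1}}{\tau_J}.
\end{equation}
The last term is at most $(1+a)/4\le a$.

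We need three bounds on these functions. First, $|T\varphi_0-c|\le6$, so
\begin{equation}\label{eq:b}
|Tb_j|\le1+\sum_{i=1}^j\frac8{\tau_i\sqrt{k_{i-1}}}\le aJ.
\end{equation}
Second, each $U_j\varphi_i$ has differences at most $2/k_j$. So $b_j$ has differences at most $\frac4{k_j}\sum_{i\le j}\tau_i^{-1}\le\frac1{2\sqrt{k_j}}$. Third, every $\xi_j$ has differences at most $\Delta$. Indeed, by induction its differences are at most $1+a\Delta/(m-1)+2\log(Mm^J)\le\Delta$.

\mypar{Step 3 (The prediction rarely overshoots)} Let $G_j$ be the set of values of $W_j$ on which $U_j|\xi_i|<2H$ for all $i<j$. Put $s_*=8J\eps$, and note that $\kappa s_*/m\le8/1500^2$. So, given $\theta$, Lemma~\ref{lem:U} applies to $U_j\xi_i$ and $U_j|\xi_i|$ with $r=m^{j-i}$ and any $s\in[\kappa,s_*]$. In particular,
\begin{equation}\label{eq:rel}
\Pr\Big[\,\big|U_j|\xi_i|-T|\xi_i|\big|>\tfrac14(T|\xi_i|+\Delta)\ \Big|\ \theta\Big]\le2e^{-s_*}.
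\end{equation}

\begin{claim}\label{cl}
For every $j<J$ we have $\E_{\nu'_j}[e^{\xi_j}\one_{G_j}]\le e^{\kappa+2}$.
\end{claim}

\begin{proof}
Fix any $\theta$, and take all probabilities conditionally on $\theta$. We first show that
\begin{equation}\label{eq:V}
T\big(e^{2V_j}\one_{G_j}\big)\le e^{2TV_j+2\kappa}+e^{-2aJ}.
\end{equation}
On $G_j$ we have $V_j\le2aJH=2J\eps$. So an event of probability at most $2Je^{-s_*}$ contributes at most $2Je^{-4J\eps}\le e^{-2aJ}$ to the left side.

If $T|\xi_i|>3H$ for some $i<j$, then $G_j$ itself is such an event by \eqref{eq:rel}, and \eqref{eq:V} holds. Otherwise, apply Lemma~\ref{lem:U} to each $\xi_i$. For every $s\in[\kappa,s_*]$, with probability at least $1-2Je^{-s}$,
\[
V_j-TV_j\le a\cdot44\cdot4H\sqrt{\kappa s}\sum_{l\ge1}m^{-l/2}\le\frac{352\,\eps s}{\sqrt m}\le\frac s4.
\]
The event $V_j-TV_j>s_*/4$ therefore contributes at most $e^{-2aJ}$. Integrating the tail, its complement contributes at most
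\[
e^{2TV_j}\Big(e^{\kappa/2}+\int_\kappa^\infty Je^{-s/2}\,ds\Big)\le e^{2TV_j+2\kappa}.
\]
This proves \eqref{eq:V}.

McDiarmid's inequality gives $(Te^{2b_j})^{1/2}\le2e^{Tb_j}$. By Cauchy-Schwarz, \eqref{eq:V} and \eqref{eq:b},
\[
T(e^{g_j}\one_{G_j})\le2e^{Tb_j}\big(e^{TV_j+\kappa}+e^{-aJ}\big)\le2e^{Tg_j+\kappa}+2.
\]
Now average over $\theta\sim\pi$, and use \eqref{eq:close} and \eqref{eq:exp}. We get
\[
\E_{\nu'_j}[e^{\xi_j}\one_{G_j}]=\E_{\nu_j}[e^{g_j}\one_{G_j}]\le2e^{\kappa+1/4}+2\le e^{\kappa+2}.\qedhere
\]
\end{proof}

\mypar{Step 4 (Induction over levels)} Call $\theta$ \emph{$j$-good} if $\psi_i(\theta)\ge-B$ for all $i<J$, and $T\xi_i^+(\theta)\le B$ for all $i<j$. Here $\xi^+$ is the positive part. Let $\delta_j$ be the $\pi'$-probability that $\theta$ is not $j$-good, and let $\zeta=e^{\kappa+4-B}$. By \eqref{eq:exp}, $\delta_0\le Je^{-B}\le\zeta$.

Let $j<J$ and let $\theta$ be $j$-good. By \eqref{eq:close} and \eqref{eq:b},
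\[
\sum_{i<j}T\xi_i=(Tg_j-Tb_j)/a\ge-B-1-J.
\]
Since $|\xi|=2\xi^+-\xi$, it follows that
\[
\sum_{i<j}T|\xi_i|\le2(J-1)B+B+1+J\le H.
\]
Then \eqref{eq:rel} gives $\Pr[W_j\notin G_j\mid\theta]\le2Je^{-s_*}\le e^{-B}$. By Claim~\ref{cl} and Markov's inequality,
\[
\nu'_j(\xi_j>B-1)\le\delta_j+e^{-B}+e^{\kappa+3-B}\le\delta_j+\zeta.
\]
The values of $\xi_j$ lie in an interval of length $k_j\Delta$. So $T\xi_j^+(\theta)\le B$ whenever $\Pr[\xi_j>B-1\mid\theta]\le1/(2k_j\Delta)$. Markov's inequality now gives $\delta_{j+1}\le\delta_j+2k_j\Delta(\delta_j+\zeta)$. Hence $\delta_{j+1}+\zeta\le e^\kappa(\delta_j+\zeta)$, and
\[
\delta_J\le2e^{(J+1)\kappa+4-B}\le\delta.
\]
If $\theta$ is $J$-good, then \eqref{eq:loss} gives $\log(\pi'(\theta)/\pi(\theta))\le aJ+aJB+a\le aH=\eps$. Therefore $\pi'(E)\le e^\eps\pi(E)+\delta$ for every event $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
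Let $\lambda=\log(M\log N/\delta)$, so that $\eps=(C\lambda)^{2/\eta}$. If $\eps>\log N$, the exponential mechanism has risk at most $2(\log N+1)/(\eps n)\le4/n$, which suffices.

Otherwise $\log(m^J)\le\log(m\log N)=O(\lambda)$. Then $J$, $\Delta$ and $\kappa$ are $O(\lambda)$, and $H=O(\lambda^3)$, with constants independent of $C$. Choose $C$ so that $1501H\le(C\lambda)^3$. Then $a\ge1$, and Theorem~\ref{thm:priv1} applies. Since $1+a\ge\eps/H$ and $m\le(1501\eps)^2$,
\[
\frac12-\gamma\le\frac{\log(1501H)}{2\log(1501\eps)}\le\eta.
\]
Theorem~\ref{thm:util} completes the proof.
\end{proof}

\begin{remark}
If we multiply $\tau$ by an integer $g$, the same proof gives the same $(\eps,\delta)$ guarantee for data sets that differ in $g$ records. The risk bound grows by the factor $g$. This does not give $\eps/g$ for a single record, so small $\eps$ needs a different argument.
\end{remark}

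\subsection{Arbitrarily Small $\eps$}

\begin{thm}[Privacy guarantee]\label{thm:priv2}
Let $\eps\le1$ and $q\ge2$. With $a=1/2$, $m=\lceil1000q\rceil$ and $\tau=2200\sqrt q\,\delta^{-1/q}/\eps$, the algorithm $\A_{\sf Info}$ is $(\eps,\delta)$-differentially private.
\end{thm}

Together with Theorem~\ref{thm:util}, this proves Theorem~\ref{thm:B}.

\begin{proof}
For $s\in[0,1]$, let $\pi_s$ be the minimizer when the total loss is $n\LL(\cdot;D)-sy$. Then $\pi_0=\pi$ and $\pi_1=\pi'$. The objective has a positive definite Hessian, so $\pi_s$ is differentiable in $s$. Fix $s$ and let $f=\frac d{ds}\log\pi_s$. All norms below are taken under $\theta\sim\pi_s$. We will show that
\begin{equation}\label{eq:score}
\|f\|_q\le\lambda:=1300\sqrt q/\tau.
\end{equation}

Write $T_j^*f=\E[f(\theta)\mid W_j]$. Both $T$ and $T_j^*$ are contractions in $L^q$, and $\frac d{ds}\log\nu_j=T_j^*f$. Differentiating \eqref{eq:stat} gives
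\[
Af=y+\text{const},\qquad\text{where }A=\sum_{j=0}^Jt_jTT_j^*.
\]
The operator $A$ is positive definite on $L^2(\pi_s)$ and maps constants to constants. Also $\E f=0$. So it suffices to find some $\tilde f$ with $A\tilde f=y+\text{const}$ and $\|\tilde f\|_q\le650\sqrt q/\tau$, because then $f=\tilde f-\E\tilde f$.

\mypar{Step 1 (An approximate inverse)} Consider tuples $g=(g_0,\dots,g_J)$, where $g_j$ is a function of $W_j$, with the norm $\|g\|=\sum_j4^j\|g_j\|_q$. Let $\sigma_j=\tau_{j+1}$ for $j<J$, let $\sigma_J=\tau_J$, and define $\Phi g=\sum_j\sigma_jTg_j$. We have $t_i=a\sigma_i$ for $i<J$, and $TT_J^*$ is the identity. Hence
\[
ATg_j=\sigma_jTg_j+\sum_{i\le j,\;i<J}\sigma_iT\big[aT_i^*Tg_j\big]+\sum_{j<i<J}\sigma_iT\big[a(T_i^*Tg_j-U_ig_j)\big].
\]
Let $\mathcal E$ be the linear map on tuples that sends $g_j$ to the bracketed functions, each placed in coordinate $i$. Then $A\sum_jTg_j=\Phi(g+\mathcal Eg)$.

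For $i\le j$, the bracket has $L^q$ norm at most $a\|g_j\|_q$. For $i>j$, it equals $a\,\E[Tg_j-U_ig_j\mid W_i]$. Split $W_i$ into $m^{i-j}$ blocks of size $k_j$, which are independent given $\theta$. By Fact~\ref{f:rio}, the average of $g_j$ over the blocks is within $2\sqrt{q/m^{i-j}}\,\|g_j\|_q$ of $Tg_j$ in $L^q$. The same bound holds for $U_ig_j$, which is an average of such block averages. Therefore
\[
\|\mathcal E\|\le\frac12\Big(\sum_{l\ge0}4^{-l}+2\sqrt q\sum_{l\ge1}\Big(\frac4{\sqrt m}\Big)^l\Big)=\frac12\Big(\frac43+\frac{8\sqrt q}{\sqrt m-4}\Big)\le\frac56,
\]
and so $\|(1+\mathcal E)^{-1}\|\le6$.

\mypar{Step 2 (Decomposing $y$)} By \eqref{eq:basic} and Fact~\ref{f:rio}, applied to the Doob martingale of $\varphi_j$ given $\theta$,
\[
\|\varphi_j(W_j)-y(\theta)\|_q\le(4+2\sqrt q)/\sqrt{k_j}\le5\sqrt{q/k_j}.
\]
Let $y_0$ be $\varphi_0$ minus a constant, chosen so that $|y_0|\le1$. Let $y_j=\varphi_j-U_j\varphi_{j-1}$ for $0<j<J$, and let $y_J=y-T\varphi_{J-1}$. Then $\sum_jTy_j=y+\text{const}$, and $\|y_j\|_q\le10\sqrt{q/k_{j-1}}$ for $j\ge1$. The tuple $z=(y_j/\sigma_j)_j$ satisfies $\Phi z=y+\text{const}$ and
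\[
\|z\|\le\frac3{2\tau}\Big(1+10\sqrt q\sum_{j\ge1}6^jm^{-(j-1)/2}\Big)\le\frac{106\sqrt q}\tau.
\]
Take $g=(1+\mathcal E)^{-1}z$ and $\tilde f=\sum_jTg_j$. Then $A\tilde f=y+\text{const}$ and $\|\tilde f\|_q\le\|g\|\le636\sqrt q/\tau$. This proves \eqref{eq:score}.

\mypar{Step 3 (From moments to privacy)} For an event $E$, H\"older's inequality gives $|\frac d{ds}\pi_s(E)|\le\lambda\,\pi_s(E)^{1-1/q}$. Hence $\pi'(E)^{1/q}\le\pi(E)^{1/q}+\lambda/q$. Let $x=\max\{\pi(E),\delta e^{-\eps}\}$. Our choice of $\tau$ gives $\lambda\le\eps x^{1/q}$, so
\[
\pi'(E)\le x(1+\eps/q)^q\le e^\eps x\le e^\eps\pi(E)+\delta.\qedhere
\]
\end{proof}

\section{Instantiation to $\ell_1$ Geometry}

\subsection{Linear Losses and Frank-Wolfe}

\mypar{For arbitrary subsets of the $\ell_1$ ball} Every $\theta$ in the unit $\ell_1$ ball of $\mathbb R^p$ is the mean of a distribution $K_\theta$ on the $2p$ vertices. If $\|x\|_\infty\le1$, the loss $\ip x\theta/2$ is $2p$-samplable, with $\phi_k$ the sample average. So Theorems~\ref{thm:A} and~\ref{thm:B} apply with $M=2p$ to every finite subset of the ball.

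\mypar{For combinatorial families} Identify an $s$-element subset of $[p]$ with its indicator vector divided by $s$, and take $N=(2p)^s$. The error in total weight is $sn$ times the risk. Theorem~\ref{thm:A} gives error $O(s^{3/2+\eta}\log p)$. Theorem~\ref{thm:B} gives error $O(\sqrt q\,\delta^{-1/q}s^{2-\gamma}\log p/\eps)$.

\mypar{For polytopes with many vertices} Let $\C$ be the convex hull of $N$ points in the $\ell_1$ ball. Let the losses be convex and $1$-Lipschitz in $\ell_1$, with curvature constant $O(1)$. After $r$ steps, the expected error of Frank-Wolfe is $O(1/r)$ plus the expected error of its linear minimization step~\cite{Jaggi}. We follow~\cite{TTZ}, but implement that step by Theorem~\ref{thm:B} with $q$ logarithmic. Write $\Xi=(\log N)^{1-\gamma}(\log 2p)^\gamma$. By strong composition~\cite{DRV}, the risk is $O(1/r+\sqrt r\,\Xi\log(2r/\delta)/(\eps n))$. Optimizing $r$ gives
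\[
R(\A)=\widetilde O\Big(\big(\Xi/(\eps n)\big)^{2/3}\Big),\qquad\gamma=\Theta\big(1/\log\log(n/\delta)\big).
\]
With the exponential mechanism, the same analysis has $\log N$ in place of $\Xi$.

\subsection{Smooth Non-convex Losses}

\begin{cor}\label{cor}
Let $\C$ be the unit $\ell_1$ ball in $\mathbb R^p$, $p\ge2$. Suppose that $\|\nabla\LL(\theta;d)\|_\infty\le1$ and $\|\nabla\LL(\theta;d)-\nabla\LL(\theta';d)\|_\infty\le\|\theta-\theta'\|_1$ on $\C$. No convexity is assumed, and risk is measured against the global minimum over $\C$.
\begin{enumerate}
\item For $\eta\in(0,1/2]$ and $\eps=(C'\log(np/\delta))^{2/\eta}$, where $C'$ is an absolute constant, there is an $(\eps,\delta)$-differentially private algorithm with risk $O\big((\log p/n)^{2/(3+2\eta)}\big)$.
\item For every $b>0$ there is $c>0$ such that, for $\eps\le1$ and $\delta=n^{-b}$, there is an $(\eps,\delta)$-differentially private algorithm with risk $O_b\big((\log p/\eps)^{2/3}\,n^{-1/2-c}\big)$.
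\end{enumerate}
\end{cor}

\begin{proof}
Let $\bar v_k$ be the average of $k$ vertices drawn from $K_\theta$. Changing one vertex changes $\LL(\bar v_k;d)$ by at most $2/k$. Now move from $\theta$ to $\bar v_k$ by replacing $\theta/k$ with $v_i/k$, one $i$ at a time. Each step has mean zero and $\ell_1$ norm at most $2/k$. By smoothness, $|\E\LL(\bar v_k;d)-\LL(\theta;d)|\le2/k$.

This has two consequences. First, $\LL/2$ is $2p$-samplable, with $\phi_k=\LL(\bar v_k;d)/2$. Second, the set $S$ of averages of $r$ vertices contains a point whose loss is within $2/r$ of the minimum. Run $\A_{\sf Info}$ on $S$ with $N=(2p)^r$. The risk is
\[
O\big(1/r+\tau r^{1-\gamma}\log p/n\big),
\]
which is $O((\tau\log p/n)^{1/(2-\gamma)})$ for the best $r\le n$. For the first part, Theorem~\ref{thm:A} gives this bound with $\tau=16$ and $\gamma=1/2-\eta$. For the second, Theorem~\ref{thm:B} gives it with $\tau=O(\sqrt q\,n^{b/q}/\eps)$. Choose a constant $q$ with $b/q<\gamma/2$. Then $(1-b/q)/(2-\gamma)>1/2$.
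\end{proof}

At constant $\eps$, the exponent $2/3$ cannot be exceeded even for LASSO~\cite{TTZ}.

\subsection{Optimality of the Square Root}

\begin{thm}[Lower bound]
Let $\eps\ge1$, $\delta\le1/(24n)$ and $p\ge1600\eps$. Let $S=\{\pm1/p\}^p$ and $\LL(\theta;x)=\ip x\theta$ for $x\in[-1,1]^p$. Every $(\eps,\delta)$-differentially private algorithm has
\[
R(\A)\ge\min\Big\{\frac14,\ \frac{\sqrt{p/\eps}}{320\,n}\Big\}.
\]
\end{thm}

Here $\log|S|=p\log2$ and $M=2p$. So Theorem~\ref{thm:A} is optimal up to the factor $(\log N)^\eta$ and polylogarithmic terms.

\begin{proof}
Let $r=\min\{n,\lfloor\sqrt{p/\eps}/40\rfloor\}\ge1$, and suppose that $R(\A)\le r/(4n)$. Draw $\mu$ uniformly from $[-1,1]^p$. Draw $x_1,\dots,x_r\in\{\pm1\}^p$ with independent coordinates and mean $\mu$, and set the other records to zero. Let $\sigma=-p\,\A(D)\in\{\pm1\}^p$ and $Z_i=\ip\sigma{x_i-\mu}$.

For each coordinate $l$, differentiating the likelihood gives $\E[\sigma_l\sum_i(x_{il}-\mu_l)\mid\mu]=(1-\mu_l^2)\,\partial_{\mu_l}\E[\sigma_l\mid\mu]$. Integrating by parts, $\sum_i\E Z_i=2\E\ip\sigma\mu$. Also $\E\|\sum_ix_i\|_1\ge r\E\|\mu\|_1=rp/2$. By accuracy,
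\[
rp/4\le\E\big\langle\sigma,\textstyle\sum_ix_i\big\rangle=(1+r/2)\sum_i\E Z_i,
\]
so $\sum_i\E Z_i\ge p/6$.

If $x_i$ is replaced in the input by an independent copy, Hoeffding's inequality bounds the tail of $Z_i$ by $e^{-t^2/2p}$. By privacy, $\Pr[Z_i>t]\le e^{\eps-t^2/2p}+\delta$. Since $Z_i\le2p$, we get $\E Z_i\le3\sqrt{p\eps}+2p\delta$. Summing over $i$ gives $r\ge\sqrt{p/\eps}/36$, a contradiction.
\end{proof}

\appendix
\section{Concentration of U-statistics from a First Moment}\label{app}

We prove Lemma~\ref{lem:U}. Let $K$ be the law of one sample, and let $P=K^{rk}$. Unmarked expectations are under $P$. Note that $\kappa\ge1$.

\begin{claim}\label{cl:one}
Let $\zeta$ be a symmetric function of $l\le k$ samples, with differences at most $\Delta$, and let $\omega=\E|\zeta|$. Let $v(w)=\E[\zeta\mid w_1=w]-\E\zeta$ and $\sigma^2=\E v^2$. Then $|v|\le\Delta$ and $\sigma\le3(\omega+\Delta)\sqrt{\kappa/l}$.
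\end{claim}

\begin{proof}
The first bound is immediate. Let $X=\sigma\sqrt l$ and $Y=\sum_{i\le l}v(w_i)$. By symmetry, $X^2=\E[\zeta Y]$. Bernstein's inequality with $x=2\kappa$ gives $|Y|\le2\sqrt\kappa X+2\kappa\Delta$, except with probability at most $1/(2k^2)$. We always have $|Y|\le k\Delta$ and $|\zeta|\le\omega+k\Delta$. Hence
\[
X^2\le2\sqrt\kappa\,\omega X+2\kappa\omega\Delta+\Delta(\omega+\Delta)/2\le2\sqrt\kappa\,\omega X+\kappa(\omega+\Delta)^2.
\]
It follows that $X\le3\sqrt\kappa(\omega+\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Let $F$ be a permutation-invariant event with $P(F)\ge e^{-s}$, and let $\Pi=P(\cdot\mid F)$. Then $\Pi$ is exchangeable, so $\E_\Pi U\xi=\E_\Pi\xi(w_1,\dots,w_k)$. For $0\le i\le k$, define the functions
\[
X_i=\E[\xi\mid w_1,\dots,w_i],\qquad\omega_i=\E[\,|\xi|\mid w_1,\dots,w_i],
\]
and let $\omega_*=\max_i\E_\Pi\omega_i$.

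Fix $1\le i\le k$. Let $Q_i$ be the law of $w_i$ under $\Pi$ given the prefix $w_{<i}$, and let $z=\Pi(w_{<i})/P(w_{<i})$. Given the prefix, the remaining samples are exchangeable, there are at least $rk/2$ of them, and their density with respect to the product measure is at most $e^s/z$. Relative entropy to a product measure is superadditive, so
\[
\KL(Q_i\|K)\le\frac{2(s+\log(1/z))}{rk}.
\]
This is at most $4s/(rk)$ unless $z<e^{-\kappa}$. The latter event has $\Pi$-probability at most $e^{-\kappa}\le1/(rk)$.

Given the prefix, $X_i-X_{i-1}$ is the function $v(w_i)$ of Claim~\ref{cl:one}, with $l=k-i+1$ and $\omega=\omega_{i-1}$. By Fact~\ref{f:conc},
\[
|\E_\Pi(X_i-X_{i-1})|\le3(\omega_*+\Delta)\sqrt{\frac\kappa{k-i+1}}\sqrt{\frac{8s}{rk}}+\frac{4s\Delta}{rk}+\frac\Delta{rk}.
\]
Let $\beta=22\sqrt{\kappa s/r}\le1/2$. Summing, and using $\sum_{l\le k}l^{-1/2}\le2\sqrt k$, we get
\[
|\E_\Pi X_i-\E\xi|\le\beta(\omega_*+\Delta)\qquad\text{for all }i\le k.
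\]
The same argument applies to $|\xi|$, whose martingale is $\omega_i$. It gives $\omega_*\le\E|\xi|+\beta(\omega_*+\Delta)$, and so $\omega_*+\Delta\le2(\E|\xi|+\Delta)$. Therefore
\[
|\E_\Pi U\xi-\E\xi|\le2\beta(\E|\xi|+\Delta).
\]
Each of the two events $\{\pm(U\xi-\E\xi)>2\beta(\E|\xi|+\Delta)\}$ is permutation-invariant, and conditioning on it would violate this inequality. So each has probability less than $e^{-s}$.
\end{proof}

\end{document}
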